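\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{center}
\textbf{\Large How many copies are needed for\\[1mm]
local discrimination of pure states?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent
{\bf The problem}
studied here is what survives of the bound of Harrow and Winter~\cite{HW} when
the measurement has to be local. They showed that $O(\log N)$ copies identify
one of $N$ states whose pairwise fidelities are bounded away from $1$, using a
joint measurement on all the copies. For pure states it is enough to measure the
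copies one by one~\cite{Sen}, but each measurement still acts on the whole
system. Suppose now that the system is split among $m$ parties who communicate
only classically, or that it consists of $m$ qubits which can only be measured
individually.

Formally, we are given pure states $\psi_1,\ldots,\psi_N$ on
$\cH=\cH_1\otimes\cdots\otimes\cH_m$, with arbitrary finite dimensions
$d_t=\dim\cH_t\ge2$, such that
\begin{equation}\label{eq:sep}
  |\ip{\psi_i}{\psi_j}|^2\le F<1\qquad\text{for all } i\ne j .
\end{equation}
A \emph{local protocol} measures $n$ copies of the unknown state one at a time.
Each copy is measured by finitely many rounds of local operations and classical
communication (LOCC), which may depend on the outcomes from earlier copies. The
protocol is \emph{simple} if on each copy the parties $1,\ldots,m$ act once, in
this order, and each measures its own system in an orthonormal basis determined
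by earlier outcomes and coin flips. For qubits, a simple protocol consists of
single-qubit measurements and nothing else.

How large must $n$ be for the error probability to be at most $\epsilon$ for
every $i$? The general bounds we know of are either at least linear in
$N$~\cite{WSHV} or exponential in $m$~\cite{LW}. We show that a simple protocol
always succeeds with $O(m\log N)$ copies, for constant $F$ and $\epsilon$
(Theorem~\ref{thm:id}). A similar bound holds for approximate identification
without assumption~(\ref{eq:sep}) (Theorem~\ref{thm:learn}). In particular, every
pure state prepared by a polynomial-size circuit can be learned from polynomially
many single-qubit measurements, given unrestricted classical computation. On the
other hand, local protocols can be forced to pay a factor $\sqrt{m/\log m}$
(Theorem~\ref{thm:lower}). Without feedback from one copy to the next they can
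need $\Omega(N)$ copies, for $N$ exponential in $m$ (Theorem~\ref{thm:feedback}).

For probability distributions we write
\[
  B(P,Q)=\sum_y\sqrt{P(y)Q(y)},\qquad
  H(P,Q)^2=\sum_y\Big(\sqrt{P(y)}-\sqrt{Q(y)}\Big)^2=2-2B(P,Q).
\]
The total variation distance satisfies
$\mathrm{TV}\le\sqrt{1-B^2}\le H$. The outcome distribution of a measurement on
the state $\rho$ is $P_\rho$. Coin flips always count as part of the outcome.

\bigskip\noindent
{\bf Upper bound.}
The main step is a local measurement which, like the square root measurement
used in~\cite{HW}, is built from the average state of an ensemble and separates
its members on average.

\begin{lemma}\label{lem:main}
For every state $\sigma$ on $\cH$ there is a simple one-copy measurement
$M_\sigma$ such that, for every decomposition $\sigma=\sum_jq_j\ketbra{\psi_j}$
into pure states and every pure state $\psi$,
\begin{equation}\label{eq:main}
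  \sum_j q_j\big(1-B(P_\psi,P_{\psi_j})\big)\ \ge\
  \frac{1-\bra\psi\sigma\ket\psi}{12m}.
\end{equation}
\end{lemma}

The shape of $M_\sigma$ comes from the test of Gupta, He and
O'Donnell~\cite{GHO} for certifying one known pure state of qubits. From them we
take the random position $t$, the adaptive bases after $t$ that do not
distinguish two conditional states, and a telescoping sum over $t$. A random Pauli
measurement on the selected qubit appears in~\cite{HPS}. The new point is that it
suffices to balance the two conditional states of the \emph{mixture} $\sigma$. No
basis need be adapted to any individual $\psi_j$.

To describe the measurement, let $A$ be a Hermitian operator on
$\cH_s\otimes\cdots\otimes\cH_m$. Let party $s$ measure in a basis in which the
reduced operator of $A$ on $\cH_s$ has constant diagonal; the Fourier transform of
an eigenbasis is one. On outcome $\ket a$, replace $A$ by $\bra aA\ket a$ and let
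the next party do the same. We call this adaptive product basis a \emph{flat tree}
for $A$. Each string $x$ of outcomes of the parties $s,\ldots,t$ labels a product
vector $\ket x$, and by induction
\begin{equation}\label{eq:flat}
  \tr\bra xA\ket x=\frac{\tr A}{d_s\cdots d_t}.
\end{equation}
Fix a flat tree for $\sigma$. The measurement $M_\sigma$ draws
$t\in\{1,\ldots,m\}$ uniformly and proceeds as follows.
\begin{enumerate}
\item Parties $1,\ldots,t-1$ follow the flat tree for $\sigma$, with outcomes $x$.
\item Party $t$ takes the basis that the tree prescribes after $x$ and splits it
into pairs uniformly at random, with one vector left over if $d_t$ is odd. It also
draws one of the Pauli matrices $X,Y,Z$ uniformly. It replaces each pair
$\ket a,\ket b$ ($a<b$) by the two eigenvectors of that matrix on their span, and
measures in the resulting basis.
\item If the outcome belongs to the pair $\{a,b\}$, parties $t+1,\ldots,m$ follow
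a flat tree for
\[
  \bra{xa}\sigma\ket{xa}-\bra{xb}\sigma\ket{xb},
\]
chosen as a function of $(x,a,b)$ only. After the left-over vector they measure in
any fixed bases.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $D_t=d_1\cdots d_t$. For a string $x$ of length $t$ in the flat tree for
$\sigma$, let $U(x)$ be the vector with components
\[
  U_j(x)=D_t\sqrt{q_j}\,\bra{\psi_j}\big(\ketbra x\otimes I\big)\ket\psi ,
\]
and let $V_t=D_t^{-1}\sum_{|x|=t}\|U(x)\|^2$. Then
$V_0=\bra\psi\sigma\ket\psi$, and by~(\ref{eq:flat})
\[
  V_m=D_m\sum_{|x|=m}\bra x\sigma\ket x\,|\ip x\psi|^2=1 .
\]
Moreover $U(x)$ is the average of $U(xa)$ over $a$, so
\begin{equation}\label{eq:incr}
  V_t-V_{t-1}=\frac1{D_td_t}\sum_{|x|=t-1}\ \sum_{a<b}\|U(xa)-U(xb)\|^2 .
\end{equation}

Fix $t,x,a,b$, and let $\ket v$ run through the basis of step~3 (for $t=m$ there
is a single, empty $v$). Define vectors in $\mathbb C^2$ and a $2\times2$ matrix by
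\[
  \alpha=\binom{\ip{xav}{\psi}}{\ip{xbv}{\psi}},\qquad
  \beta_j=\binom{\ip{xav}{\psi_j}}{\ip{xbv}{\psi_j}},\qquad
  S=\sum_jq_j\ketbra{\beta_j}.
\]
All of them depend on $v$. The operator in step~3 is traceless, so
by~(\ref{eq:flat}) the two diagonal entries of $S$ are equal. Call their common
value $w_v$. Then $\sum_vw_v=1/D_t$ and $ZSZ=2w_vI-S$. Hence
\begin{equation}\label{eq:Lambda}
  \Lambda_v:=\sum_jq_j|\bra{\beta_j}Z\ket\alpha|^2
  =2w_v\|\alpha\|^2-\bra\alpha S\ket\alpha .
\end{equation}
With $e$ running over the six Pauli eigenvectors, put
\[
  K_v=\sum_jq_j\,\frac13\sum_e\big(|\ip e\alpha|-|\ip e{\beta_j}|\big)^2 .
\]
We claim that
\begin{equation}\label{eq:point}
  \Lambda_v\le6w_vK_v .
\end{equation}
This is trivial if $w_v=0$. Otherwise let
$b_j=\frac13\sum_e|\ip e\alpha|\,|\ip e{\beta_j}|$. If $\alpha$ and $\beta_j$ are
unit vectors with Bloch vectors $r$ and $r'$, measuring the $c$-th Pauli matrix
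gives $B^2\le1-(r_c-r'_c)^2/4$. Also $|r-r'|^2=4(1-|\ip\alpha{\beta_j}|^2)$.
Averaging over $c$ and restoring the norms, we obtain in general
\[
  b_j^2\le\tfrac23\|\alpha\|^2\|\beta_j\|^2+\tfrac13|\ip\alpha{\beta_j}|^2 .
\]
By convexity and~(\ref{eq:Lambda}), $\bar b=\sum_jq_jb_j$ satisfies
$\bar b^2\le2w_v\|\alpha\|^2-\Lambda_v/3$. Therefore
\[
  K_v=\|\alpha\|^2+2w_v-2\bar b\ \ge\ \|\alpha\|^2-\frac{\bar b^2}{2w_v}
  \ \ge\ \frac{\Lambda_v}{6w_v},
\]
which is~(\ref{eq:point}).

Since the $\ket v$ form an orthonormal basis,
$U_j(xa)-U_j(xb)=D_t\sqrt{q_j}\sum_v\bra{\beta_j}Z\ket\alpha$. The triangle
inequality, (\ref{eq:point}) and Cauchy--Schwarz give
\[
  \|U(xa)-U(xb)\|^2\le D_t^2\Big(\sum_v\sqrt{6w_vK_v}\Big)^2\le6D_t\sum_vK_v .
\]
We insert this in~(\ref{eq:incr}). Each pair $\{a,b\}$ is formed in step~2 with
probability at least $1/d_t$. So, writing $P^{t}$ for distributions conditioned on
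the choice of $t$,
\[
  V_t-V_{t-1}\le6\sum_x\sum_{a<b}\frac1{d_t}\sum_vK_v
  \le6\sum_jq_jH(P^t_\psi,P^t_{\psi_j})^2 .
\]
Summing over $t$ yields
$1-\bra\psi\sigma\ket\psi\le6m\sum_jq_jH(P_\psi,P_{\psi_j})^2$, which
is~(\ref{eq:main}).
\end{proof}

We now apply the lemma repeatedly, changing the weights after each copy. This
controls the worst-case error directly, with no appeal to the minimax theorem.

\begin{theorem}\label{thm:id}
For any $N$ pure states of $m$ parties satisfying~(\ref{eq:sep}), there is a simple
protocol that identifies each of them with error probability at most $\epsilon$,
provided
\begin{equation}\label{eq:upper}
  n\ \ge\ \frac{12m}{1-F}\,\ln\frac N\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Let $L_j(h)$ be the probability under $\psi_j$ of the history $h$ of outcomes so
far. Measure the next copy with $M_\sigma$, where
$\sigma=\sum_jq_j\ketbra{\psi_j}$ and $q_j$ is proportional to $\sqrt{L_j(h)}$.
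After $n$ copies output an index of largest likelihood.

Fix $i$ and put
\[
  \Phi_s=\sum_{|h|=s}\ \sum_{j\ne i}\sqrt{L_i(h)L_j(h)} .
\]
An error requires $L_j(h)\ge L_i(h)$ for some $j\ne i$, so under $\psi_i$ it has
probability at most $\Phi_n$. At every history, Lemma~\ref{lem:main} with
$\psi=\psi_i$ gives
\[
  \sum_{j\ne i}q_j\big(1-B(P_{\psi_i},P_{\psi_j})\big)
  \ge\frac{1-F}{12m}\sum_{j\ne i}q_j .
\]
By the choice of $q$ this implies $\Phi_{s+1}\le(1-\frac{1-F}{12m})\Phi_s$. As
$\Phi_0=N-1$, condition~(\ref{eq:upper}) gives $\Phi_n\le\epsilon$.
\end{proof}

With a more cautious update, the candidates need not be separated and the unknown
state need not be one of them.

\begin{theorem}\label{thm:learn}
For any pure states $\psi_1,\ldots,\psi_N$ of $m$ parties and any $n\ge1$, there is
a simple $n$-copy protocol with the following property. Let $\rho$ be any state,
pure or mixed, and let $\eta=\min_i(1-\bra{\psi_i}\rho\ket{\psi_i})$. For every
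$0<\epsilon<1$, with probability at least $1-\epsilon$ the output $j$ satisfies
\[
  1-\bra{\psi_j}\rho\ket{\psi_j}\ \le\ 200\,m\Big(34\eta+\frac1n\ln\frac N\epsilon\Big).
\]
\end{theorem}

\begin{proof}
Start from uniform weights $q_j$. Measure each copy with $M_\sigma$ for the current
$\sigma=\sum_jq_j\ketbra{\psi_j}$. On outcome $y$, multiply $q_j$ by
$\sqrt{P_\sigma(y)}+\sqrt{P_{\psi_j}(y)}$ and renormalise; if $P_\sigma(y)=0$, leave
the weights unchanged. (Damped updates of this kind are familiar from classical
estimation~\cite{BBS,OLL}.) Let $\bar\sigma$ be the mean of the $n$ states $\sigma$
that were used, and output a $j$ maximising $\bra{\psi_j}\bar\sigma\ket{\psi_j}$.

Let $i$ attain the minimum in $\eta$. For one step, consider the following
functions of $y$:
\[
  p=\sqrt{P_{\psi_i}},\qquad r=\sqrt{P_\rho},\qquad s=\sqrt{P_\sigma},\qquad
  u=\sum_jq_j\sqrt{P_{\psi_j}}\ \le\ s .
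\]
Let $g=1-\sum_ypu$, which is the left side of~(\ref{eq:main}) for $\psi=\psi_i$.
Then $1-g\le\|u\|\le1$, so
\[
  \|u-p\|^2\le2g,\qquad \|s-u\|^2\le1-\|u\|^2\le2g .
\]
Monotonicity of the fidelity gives $\|r-p\|^2\le2\eta$. The step multiplies $1/q_i$
by $R=(s+u)/(s+p)$, or by $R=1$ if $s=0$. Note that $|R-1|\le1$ and
$p|R-1|\le|u-p|$. Omitting the outcomes with $s=0$, at which $p=0$, we have
\[
  \sum_yp^2(R-1)=\frac12\sum_yp(u-p)+\frac12\sum_y\frac{p}{s+p}\,(p-u)(s-p).
\]
The first term is $-g/2$. A summand in the second sum is positive only when
$u<p<s$, and is then at most $(s-u)^2/8$. So $\sum_yp^2(R-1)\le-3g/8$. Next, from
$r^2-p^2=2p(r-p)+(r-p)^2$,
\[
  \sum_y(r^2-p^2)(R-1)\le4\sqrt{\eta g}+2\eta\le\frac g8+34\eta .
\]
Together these give $\EE_\rho R\le\exp(34\eta-g/4)$.

Hence $q_i^{-1}\exp\sum(g/4-34\eta)$, with the sum taken over the steps so far, is a
nonnegative supermartingale starting at $N$. Since $q_i\le1$, Markov's inequality
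shows that $\sum g/4\le34n\eta+\ln(N/\epsilon)$ with probability at least
$1-\epsilon$. On that event Lemma~\ref{lem:main} gives
\[
  1-\bra{\psi_j}\bar\sigma\ket{\psi_j}\ \le\ 1-\bra{\psi_i}\bar\sigma\ket{\psi_i}
  \ \le\ \Gamma:=48m\Big(34\eta+\frac1n\ln\frac N\epsilon\Big).
\]
The quantity $(1-\|\sqrt\rho\sqrt{\rho'}\|_1^2)^{1/2}$ is a metric on
states~\cite{GLN}. Passing from $\rho$ through $\psi_i$ and $\bar\sigma$ to $\psi_j$
gives $1-\bra{\psi_j}\rho\ket{\psi_j}\le(\sqrt\eta+2\sqrt\Gamma)^2\le4.11\,\Gamma$,
because $\eta\le\Gamma/1632$.
\end{proof}

\medskip\noindent
{\bf Lower bound.}
Two pure states can be discriminated locally as well as globally, whatever the
number of parties~\cite{WSHV,VSPM}. One might therefore hope to remove $m$ from
Theorems~\ref{thm:id} and~\ref{thm:learn}. This is impossible, even with two-way
communication and arbitrary local operations on each copy.

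\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large and $k=\lfloor\sqrt{m/\ln m}\rfloor$.
\begin{enumerate}
\item[(a)] There are $N=k$ pure states of $m$ qubits, with pairwise fidelities at
most $1/4$, such that every local protocol identifying each of them with
probability at least $2/3$ needs $\Omega(k)$ copies.
\item[(b)] There is a list of $N=2^k$ pure states of $m$ qubits for which the
following holds. A local protocol that, on each of them, outputs with probability
at least $2/3$ a member of the list with fidelity at least $0.9$ to the true state
needs $\Omega(k\log N)$ copies.
\end{enumerate}
\end{theorem}

The states will differ by phases on a superposition of branches labelled by
$z\in\mathbb R^k$. Any LOCC measurement reveals almost all of $z$ early on, and so
destroys the phases before it can read them. The precise statement is as follows.

\begin{lemma}\label{lem:family}
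There is a constant $c_0$ such that, for $m$ and $k$ as above, there are pure
states $\psi_\alpha$ of $m$ qubits, indexed by $\alpha\in\mathbb R^k$ with
$|\alpha|\le1$, with two properties. First,
$|\ip{\psi_\alpha}{\psi_\beta}|^2=e^{-|\alpha-\beta|^2}+o(1)$ uniformly as
$m\to\infty$. Second, for every LOCC measurement on one copy there is a real
$k\times k$ matrix $C\ge0$ with $\tr C\le c_0$ and
\begin{equation}\label{eq:C}
  H(P_{\psi_\alpha},P_{\psi_\beta})^2\le(\alpha-\beta)^TC(\alpha-\beta)
  \qquad\text{for all }\alpha,\beta .
\end{equation}
\end{lemma}

We use two known results. The Gilbert--Varshamov bound for pure quantum
codes~\cite{FengMa} provides, for large $m$, at least $2^{m/2}$ orthonormal vectors
$g_z$ on $m$ qubits such that
\begin{equation}\label{eq:code}
  \bra{g_z}O\ket{g_{z'}}=\delta_{zz'}\,2^{-m}\tr O
\end{equation}
for every operator $O$ acting nontrivially on fewer than $m/20$ qubits. The
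Brascamp--Lieb inequality~\cite{BL} implies that a density proportional to
$e^{-W}$ on a convex set, with $\nabla^2W\ge Q_0$ for a fixed matrix $Q_0>0$, has
covariance matrix at most $Q_0^{-1}$.

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $\gamma=1/800$ and $\bm\tau=(X,Y,Z)$.

\emph{Step 1: linear forms.}
There are a constant $c>0$ and real $3\times k$ matrices $G_1,\ldots,G_m$, with all
rows of length at most $2\sqrt k$, such that
\begin{equation}\label{eq:smin}
  \#\{t:\ s_{\min}(G_tJ)<c\}\le\gamma m/4
  \qquad\text{for every isometry } J:\mathbb R^3\to\mathbb R^k .
\end{equation}
Here $s_{\min}$ is the least singular value. To see this, take independent standard
Gaussian entries. With probability $1-o(1)$ the rows have the stated length and the
stacked $3m\times k$ matrix has norm at most $2\sqrt m$. For fixed $J$, the $G_tJ$
are independent standard Gaussian $3\times3$ matrices. Choose $c$ so that each has
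$s_{\min}<2c$ with probability at most $\gamma/16$. By Hoeffding's inequality, at
most $\gamma m/8$ of them do, except with probability $e^{-\Omega(m)}$. A union
bound extends this to all $J$ in a net of isometries of Frobenius radius
$\kappa=c\sqrt{\gamma/32}$ and size $e^{O(k)}$. If $J'$ is within $\kappa$ of $J$,
then $\sum_t\|G_t(J-J')\|^2\le4m\kappa^2$, so at most $\gamma m/8$ of the matrices
move by more than $c$. This proves~(\ref{eq:smin}).

Put $A_t=\gamma G_t/(16\sqrt{k\ln m})$, so that $\|A_t\|\le\gamma$. For a standard
Gaussian $y\in\mathbb R^k$, each coordinate of $A_ty$ exceeds $\gamma/4$ in absolute
value with probability at most $2m^{-2}$. Hence the convex set
\[
  \mathcal K=\{y:\ |y|\le m,\ |A_ty|\le\gamma/2\text{ for all }t\}
\]
has Gaussian measure $1-o(1)$.

\emph{Step 2: the states.}
From now on $y$ is a standard Gaussian vector conditioned on $\mathcal K$. Let $z$
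be its rounding to the lattice $m^{-2}\mathbb Z^k$, and let $p$ be the law of $z$.
Then $|z-y|\le m^{-3/2}$ and $|A_tz|\le\gamma$. Since $z$ takes only $e^{o(m)}$
values, we can assign a code vector $g_z$ to each. Define a linear map $V$ and unit
vectors $\phi_\alpha$, $\psi_\alpha$ by
\[
  V\ket z=\Big(\bigotimes_{t=1}^m T_t(z)\Big)\ket{g_z},\qquad
  T_t(z)=(I+A_tz\cdot\bm\tau)^{1/2},
\]
\[
  \ket{\phi_\alpha}=\sum_z\sqrt{p(z)}\,e^{i\alpha\cdot z}\ket z,\qquad
  \psi_\alpha=\frac{V\phi_\alpha}{\|V\phi_\alpha\|}.
\]

Any nonzero positive product operator has the form
$E=w_E\bigotimes_t(I+r_t\cdot\bm\tau)$ with $w_E>0$ and $|r_t|\le1$. Put
\[
  L_E(z)=w_E\prod_t(1+r_t\cdot A_tz)
  =\tr\Big[E\bigotimes_t\tfrac12(I+A_tz\cdot\bm\tau)\Big],
\]
and write $L_E$ also for the diagonal matrix with these entries. We claim that,
uniformly over all $E$ with $\sum_t|r_t|\le\gamma m+1$,
\begin{equation}\label{eq:diag}
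  (1-o(1))L_E\ \le\ V^\dagger EV\ \le\ (1+o(1))L_E .
\end{equation}
We may take $w_E=1$. Write $T_t(z)(I+r_t\cdot\bm\tau)T_t(z')=I+O_t$. Then
$\|O_t\|\le3\gamma+2|r_t|$, so $\sum_t\|O_t\|\le6\gamma m$. Expand
$\bigotimes_t(I+O_t)$ over subsets $S$ of the qubits and use~(\ref{eq:code}) when
$|S|<m/20$. This gives
\[
  \big|\bra zV^\dagger EV\ket{z'}-\delta_{zz'}L_E(z)\big|
  \le2\sum_{|S|\ge m/20}\ \prod_{t\in S}\|O_t\|
  \le2e^{-m/20}\prod_t(1+e\|O_t\|)\le2e^{(6e\gamma-1/20)m}.
\]
The matrix has $e^{o(m)}$ rows, $L_E(z)\ge e^{-2\gamma m}$, and
$(6e+2)\gamma<1/20$. This proves~(\ref{eq:diag}).

Taking $E=I$ shows that $\|V^\dagger V-I\|=o(1)$. Hence
\[
  \ip{\psi_\alpha}{\psi_\beta}=\EE\,e^{i(\beta-\alpha)\cdot z}+o(1)
  =e^{-|\alpha-\beta|^2/2}+o(1),
\]
which is the first property.

\emph{Step 3: stopping the measurement.}
As in~\cite{Bennett}, we interrupt an LOCC measurement part of the way through. The
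measurement is a tree whose nodes carry positive product operators, namely the POVM
elements of the partial transcripts. The children of a node sum to it and differ
from it in one tensor factor. Refining a measurement cannot decrease $H$, so we may
assume that every leaf has $|r_t|=1$ for all $t$. On each path, stop at the first
node with $\sum_t|r_t|\ge\gamma m$. The operators $E$ at the stopping nodes sum to
$I$, and each satisfies
\[
  \gamma m\le\sum_t|r_t|\le\gamma m+1 .
\]

Fix such an $E$. Let $\mu_E$ and $\Sigma_E$ be the mean and covariance of $y$ after
its law is reweighted by $L_E(y)$ and normalised. The negative logarithm of this
density has Hessian
\[
  I+\sum_t\frac{A_t^Tr_tr_t^TA_t}{(1+r_t\cdot A_ty)^2}\ \ge\ I+\frac Q4,
  \qquad Q=\sum_tA_t^Tr_tr_t^TA_t .
\]
Thus $\Sigma_E\le(I+Q/4)^{-1}$. Let $\lambda_3$ be the third smallest eigenvalue of
$Q$, and let the columns of $J$ be orthonormal eigenvectors for the three smallest.
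At least $\gamma m/2$ indices have $|r_t|\ge\gamma/2$. By~(\ref{eq:smin}), at least
$\gamma m/4$ of these also have $s_{\min}(G_tJ)\ge c$. Therefore
\[
  3\lambda_3\ge\tr J^TQJ=\sum_t|J^TA_t^Tr_t|^2
  =\Omega\Big(\frac m{k\ln m}\Big)=\Omega(k),
\]
and so
\begin{equation}\label{eq:cov}
  \tr\Sigma_E\le2+4k/\lambda_3=O(1).
\end{equation}

\emph{Step 4: the matrix $C$.}
Let $f_\alpha$ be the vector with entries $\|E_\ell^{1/2}V\phi_\alpha\|$, where
$E_\ell$ runs over the leaves. Then
$\sqrt{P_{\psi_\alpha}}=f_\alpha/\|f_\alpha\|$ and $\|f_\alpha\|^2\ge1/2$, so
$H(P_{\psi_\alpha},P_{\psi_\beta})^2\le8\|f_\alpha-f_\beta\|^2$. For any real
$\theta$, the leaves below a stopping node $E$ contribute at most
\[
  \|E^{1/2}V(\phi_\alpha-e^{i\theta}\phi_\beta)\|^2
  \le2\,\EE\big[L_E(z)\,((\alpha-\beta)\cdot z-\theta)^2\big]
\]
to $\|f_\alpha-f_\beta\|^2$, by the triangle inequality and~(\ref{eq:diag}). Choose
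$\theta=(\alpha-\beta)\cdot\mu_E$, and note that
$L_E(z)\le(1+m^{-3/2})^mL_E(y)\le2L_E(y)$. We obtain~(\ref{eq:C}) with
\[
  C=32\sum_E\EE\big[L_E(y)\,(z-\mu_E)(z-\mu_E)^T\big].
\]
Since $\sum_EL_E(y)=1$ and $|z-y|\le1$, eq.~(\ref{eq:cov}) gives $\tr C=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a local protocol. Let $\mathbb P_\alpha$ be the law of its transcript on
$\psi_\alpha$, and let $C(h)$ be the matrix of the measurement it uses after the
history $h$. Telescoping $B$ over the copies gives
\begin{equation}\label{eq:chain}
  H(\mathbb P_\alpha,\mathbb P_\beta)^2
  \le\sum_{|h|<n}\sqrt{\mathbb P_\alpha(h)\mathbb P_\beta(h)}\;
  (\alpha-\beta)^TC(h)(\alpha-\beta).
\end{equation}
We bound the geometric mean here by the arithmetic mean.

(a) Take for $\alpha$ the unit vectors $e_1,\ldots,e_k$. The fidelities are
$e^{-2}+o(1)<1/4$. For a given $a$, modify the protocol so that it aborts just
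before the running sum of $C_{aa}(h)$ would exceed $1/9$. By~(\ref{eq:chain}), the
modified transcripts for $\alpha=e_a$ and $\alpha=0$ have $\mathrm{TV}\le1/3$. Apply
this to the event that the modified protocol aborts or outputs $a$. For the
original protocol it follows that
\[
  \frac23\le\mathbb P_0(\text{output is }a)
  +\mathbb P_0\Big(\sum C_{aa}(h)>\frac19\Big)+\frac13 ,
\]
where the sum is along the transcript. On any transcript, at most $9c_0n$ indices
$a$ have $\sum C_{aa}(h)>1/9$. Summing over $a$ gives $k/3\le1+9c_0n$.

(b) We use Assouad's argument. Take $\alpha$ uniform in $\{0,k^{-1/2}\}^k$. For
large $m$, fidelity $0.9$ forces the output to be wrong in at most $0.11k$
coordinates. So the expected fraction of wrong coordinates is less than $0.41$. Let
$\alpha^a$ be $\alpha$ with coordinate $a$ changed. That coordinate is wrong with
probability at least
$\frac12(1-\EE_\alpha\mathrm{TV}(\mathbb P_\alpha,\mathbb P_{\alpha^a}))$, so the
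average of this distance over $\alpha$ and $a$ is at least $0.18$. On the other
hand, $\alpha$ and $\alpha^a$ have the same distribution, and~(\ref{eq:chain}) gives
\[
  \frac1k\sum_a\EE_\alpha H(\mathbb P_\alpha,\mathbb P_{\alpha^a})^2
  \le\frac1{k^2}\sum_{|h|<n}\big(\EE_\alpha\mathbb P_\alpha(h)\big)\tr C(h)
  \le\frac{c_0n}{k^2}.
\]
Thus $n=\Omega(k^2)=\Omega(k\log N)$.
\end{proof}

The protocols of Theorems~\ref{thm:id} and~\ref{thm:learn} redesign the measurement
after every copy, whereas Sen~\cite{Sen} repeats one global measurement. In the
local setting some feedback is indispensable.

\begin{theorem}\label{thm:feedback}
For every even $N$ with $6\le N\le e^{m/130}$ there are $N$ pure states of $m$
qubits, with pairwise fidelities at most $1/4$, for which the following holds. If
each copy is measured with a separable POVM that does not depend on the outcomes
from other copies, then identifying each state with probability at least $2/3$
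requires $n\ge N/18$.
\end{theorem}

\begin{proof}
Choose $N/2$ strings $u_i\in\{X,Y,Z\}^m$ so that any three of them take three
different values in at least $m/9$ positions. For random strings a given triple
fails with probability at most $e^{-2m/81}$, so such a choice exists. Let $\phi_i$
and $\phi_i'$ be the tensor products of the $+1$ and the $-1$ eigenvectors of
$u_{i1},\ldots,u_{im}$, and put $\psi_{i\pm}=(\phi_i\pm\phi_i')/\sqrt2$. States with
the same $i$ are orthogonal. The other inner products have modulus at most
$2\cdot2^{-m/18}\le1/2$.

A separable POVM can be refined to one of the form $\{w_v\ketbra v\}$, with unit
product vectors $v$ and $\sum_vw_v=2^m$. If the factors of $v$ have Bloch vectors
$r_t$, then
\[
  |\ip v{\phi_i}\ip{\phi_i'}v|=2^{-m}S_i(v),\qquad
  S_i(v)=\prod_t\sqrt{1-r_t(u_{it})^2}.
\]
So $\mathrm{TV}(P_{\psi_{i+}},P_{\psi_{i-}})\le2^{-m}\sum_vw_vS_i(v)$. For a unit
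vector $r$, the three numbers $1-r(c)^2$ sum to $2$, so their product is at most
$(2/3)^3$. Hence $S_iS_jS_l\le(2/3)^{m/6}$ for distinct $i,j,l$. For each $v$, all
but two of the $S_i(v)$ are therefore at most $(2/3)^{m/18}\le1/N$, and
$\sum_iS_i(v)\le3$.

For $n$ independently measured copies, the distances between $\psi_{i+}$ and
$\psi_{i-}$ thus sum over $i$ to at most $3n$. This remains true on averaging over
shared randomness. Identification requires each of these $N/2$ distances to be at
least $1/3$.
\end{proof}

\medskip\noindent
{\bf Applications and discussion.}
Walgate, Short, Hardy and Vedral~\cite{WSHV} identify one of $N$ orthogonal pure
states locally with $N-1$ copies, by eliminating one candidate per copy. Their
protocol makes no errors, and $N-1$ is still the general bound quoted for that
task~\cite{LXZW}. Theorem~\ref{thm:id} shows that once a small error is allowed, the
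dependence on $N$ can be made logarithmic at the price of a factor $m$. A
logarithmic dependence also follows from random product measurements, whose bias is
at least a constant times $18^{-m/2}$ times the Hilbert--Schmidt
distance~\cite{MWW,LW}, but that route costs $O(18^m\log N)$ copies for constant
$F$ and $\epsilon$. By Theorem~\ref{thm:feedback}, an exponential factor is
unavoidable for every method of that kind. The test of~\cite{GHO} uses $O(m)$ copies
to check a single candidate; Theorem~\ref{thm:id} handles $N$ candidates for a
further factor $\log N$. Three consequences follow.

\emph{Learning circuits.}
Consider the pure states prepared from $\ket{0}^{\otimes m}$ by $G$ two-qubit gates.
Approximating each gate to within $\sqrt\eta/G$ in operator norm gives a list with
$\ln N=O(G\log(mG/\eta))$ that covers them to infidelity $\eta$. Apply
Theorem~\ref{thm:learn} with $\eta$ a small multiple of $\Delta/m$. It shows that
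\[
  O\Big(\frac{mG}{\Delta}\log\frac{mG}{\Delta}\Big)
\]
copies, measured one qubit at a time, suffice to learn any such state to infidelity
$\Delta$ with constant confidence. There is no assumption on the depth or geometry
of the circuit. Up to logarithms, this is $m$ times the bound known for entangled
measurements~\cite{ChungLin,Zhao}.

\emph{Identifying unitaries.}
Let $U_1,\ldots,U_N$ act on $m$ qubits, with $|2^{-m}\tr U_i^\dagger U_j|^2\le F<1$
for $i\ne j$. Apply Theorem~\ref{thm:id} to their Choi states, placing the $m$
reference qubits first. The outcomes on those qubits are uniform whatever the
unitary is, and they leave the other qubits in the state $U_i\ket x$ for a known
product state $\ket x$. We can therefore flip coins and prepare $\ket x$ directly.
Thus $\lceil24m\ln(N/\epsilon)/(1-F)\rceil$ uses identify the unitary with error at
most $\epsilon$, using product inputs, single-qubit measurements and no ancillas.

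\emph{Locally accessible information.}
For an ensemble $\{q_j,\psi_j\}$ of pure states with average $\sigma$, the mutual
information between $j$ and the outcome of $M_\sigma$ is, in nats,
\[
  \sum_jq_jD(P_{\psi_j}\|P_\sigma)\ \ge\ \sum_jq_jH(P_{\psi_j},P_\sigma)^2
  \ \ge\ \frac12\sum_{i,j}q_iq_jH(P_{\psi_i},P_{\psi_j})^2
  \ \ge\ \frac{1-\tr\sigma^2}{12m}.
\]
The middle step holds because a mean squared distance to any point is at least the
variance. Like the subentropy bound of Jozsa, Robb and Wootters for global
measurements~\cite{JRW}, this bound depends on the ensemble only through $\sigma$,
and it does not involve the local dimensions.

\smallskip
The assumption that the candidates are pure cannot be dropped. There are pairs of
orthogonal mixed states of two parties whose LOCC bias tends to zero with the
dimension~\cite{DLT}. As in~\cite{HW}, we have counted only copies: our protocols
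are explicit, but their classical part handles $N$ vectors of dimension
$d_1\cdots d_m$. We have not determined the exact power of $m$ in~(\ref{eq:upper}),
which Theorems~\ref{thm:id} and~\ref{thm:lower} place between $1/2$ and $1$. Nor does
Theorem~\ref{thm:lower} cover parties who measure their shares of several copies
jointly.

\end{document}
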